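# AVERAGING AND DIMENSION-COUNTING PROOFS OF CONVERGENCE FOR THE OVERLAPPED GROUP METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

The *overlapped group* (OG) method of Bioucas-Dias solves a linear system by sweeping through groups of unknowns that may intersect. We give short, self-contained proofs of both parts of its convergence result. (1) For a symmetric positive definite matrix, any covering of the unknowns, and fixed relaxation factors in $(0,2)$, the iterates converge geometrically. The proof writes the error after a sweep as an average of points on a sphere, which do not all coincide. It needs no descent estimate and no induction along the sweep. (2) For sliding groups of $D$ consecutive indices and no relaxation, one sweep always gives the exact solution if and only if the inverse matrix vanishes on and above its $D$-th upper diagonal. The proof is a dimension count, and it assumes only that the matrix and the diagonal blocks inverted by the method are nonsingular. The original theorem gave one implication and required every principal submatrix to be nonsingular.

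## 1 Introduction

Consider a nonsingular system

$$Ax=b,\qquad A\in\mathbb{R}^{N\times N}, \tag{1}$$

with solution $x^*$. The OG method [1] repeatedly selects a group of unknowns and solves the corresponding equations for them, with the other unknowns frozen. In domain decomposition this is called the *multiplicative Schwarz* method [2], [3].

The main theorem of [1], its Theorem 1, states that the method converges whenever $A$ is symmetric positive definite (SPD), whichever groups are used to cover the unknowns. Theorem 2 of [1] gives termination in one sweep for a class of matrices whose inverse is banded on one side. Convergence in the SPD case is classical, and our contribution to that case is only the proof. Two families of earlier proofs are relevant: *descent* proofs and *projection* proofs.

### 1.1 Descent Proofs

These proofs belong to the classical theory of relaxation [4]. One computes how much each step lowers the energy $\frac12x^TAx-b^Tx$. The decrements have a finite sum, so the corrections tend to zero. Each step controls only part of the residual, so residuals taken at different moments of a sweep must then be compared. This is the route of [1, Appendix A.1].

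### 1.2 Projection Proofs

In the inner product $u^TAv$, an unrelaxed step acts on the error as an orthogonal projection [2]. Convergence then follows from Halperin's theorem [5], which has a short proof in [6]. Quoting that theorem, however, only moves the work elsewhere.

The shortest complete earlier proof known to us has four steps:

- **(a)** Check the orthogonality.
- **(b)** Use the decrement formula $\|e-\gamma Pe\|^2=\|e\|^2-\gamma(2-\gamma)\|Pe\|^2$, valid for an orthogonal projection $P$, to show that a step either fixes the error or shortens it.
- **(c)** Show by induction along the sweep that an error whose length is preserved is fixed by every step, and hence is zero.
- **(d)** Take a maximum over the unit sphere.

This is the usual *paracontraction* argument. See [7] for that notion and [8, Lemma 2.2(a)] for the induction.

### 1.3 Rationale of the Proposed Proofs

With relaxation factor $0$ a step does nothing, and with factor $2$ it reflects the error. Both operations preserve length, and every factor in between gives an average of the two. By the distributive law, a whole sweep is therefore an average of length-preserving maps. Among them are the identity and *each single reflection*. Thus every group acts directly on the initial error, and the errors inside the sweep need not be examined. Steps (b) and (c) are replaced by one geometric fact: an average, with positive weights, of points on a sphere lies strictly inside it unless the points coincide.

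Compared with [1], this removes the decrement estimate, the infinite series, and the comparison of residuals. Compared with (a)–(d), the gain is modest and lies in structure, since the two proofs have about the same length. Ours computes no decrement and does not follow the order of the groups.

For termination in one sweep, the only earlier proof known to us is [1, Appendix A.2]. It tracks zero patterns in the rows of the step matrices, and uses the relation between complementary principal submatrices of $A$ and $A^{-1}$. We observe instead that, after step $k$, the error lies in a subspace for which the last columns of $A^{-1}$ form a basis. This argument is shorter and needs fewer hypotheses.

Section 2 describes the method and identifies the ideas that we borrow. Section 3 states the theorems, Section 4 gives two examples, and Section 5 concludes. The complete proofs are in the Appendix.

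## 2 Overlapped Group Method

For $S\subset\{1,\dots,N\}$, let $v[S]$ be the subvector of $v$ with indices in $S$. We say that $v$ *vanishes on* $S$ if $v[S]=0$, and that $v$ is *supported on* $S$ if all its other entries are zero.

**Definition 1** *An* ordered covering *is a list $S_1,\dots,S_m$ of nonempty sets with union $\{1,\dots,N\}$. The principal submatrix of $A$ indexed by $S_i$ is denoted by $A_i$. For $1\le D\le N$, the sliding covering $g_1(D)$ is*

$$S_i=\{i,\dots,i+D-1\},\qquad i=1,\dots,m,\qquad m=N-D+1. \tag{2}$$

The method is defined when all the blocks $A_i$ are nonsingular. This holds when $A$ is SPD, because its principal submatrices are then SPD.

**OG Method** *Fix an ordered covering, relaxation factors $\gamma_1,\dots,\gamma_m$, and a vector $x(0)$. At step $n\ge1$, take $i\in\{1,\dots,m\}$ with $i\equiv n \pmod m$. Let $y$ be the unique vector that agrees with $x(n-1)$ outside $S_i$ and satisfies the equations of (1) indexed by $S_i$. Set*

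$$x(n)=(1-\gamma_i)\,x(n-1)+\gamma_i\,y. \tag{3}$$

With all $\gamma_i=1$, this is iteration (5) of [1]. In general it is iteration (40) of [1], with one factor for each group. A *sweep* is one pass through $S_1,\dots,S_m$.

**Definition 2** *For $e\in\mathbb{R}^N$, let $P_ie$ be the vector $p$ such that*

$$p\ \text{ is supported on } S_i,\qquad A(e-p)\ \text{ vanishes on } S_i. \tag{4}$$

Condition (4) gives $p[S_i]=A_i^{-1}\big((Ae)[S_i]\big)$, so $P_i$ is well defined and linear. Moreover, $P_ie=0$ exactly when $Ae$ vanishes on $S_i$.

If $e=x(n-1)-x^*$, then $y=x(n-1)-P_ie$. Hence step (3) multiplies the error by $I-\gamma_iP_i$, and a sweep multiplies it by the iteration matrix

$$M=(I-\gamma_mP_m)\cdots(I-\gamma_1P_1). \tag{5}$$

### 2.1 Connection with Reflection Methods

The picture of a centroid lying inside a sphere is due to Cimmino [9]; see [10] for a recent account. His *simultaneous* method reflects the current point in the hyperplane of each equation and averages the images. Steinerberger [11] averages points produced by successive random reflections.

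Expanding a product of projections as an average of products of reflections is also a known device. The closest work is that of Bauschke, Ouyang, and Wang [12, Section 6], who pass from the known convergence of cyclic projections to the convergence of circumcentered reflection methods. We use the expansion in the other direction, applying Cimmino's picture to prove convergence of the *sequential* method itself. We have not seen this proof elsewhere, but neither ingredient is ours.

### 2.2 Connection with Banded Inverses

Zero blocks of $A^{-1}$ are classically related to ranks of blocks of $A$ through the nullity theorem; see Strang and Nguyen [13]. Our dimension count is in the same spirit, although it does not use that theorem. The plan of showing that the first $k$ entries of the error vanish after step $k$ comes from [1]. What changes is the way this is proved.

## 3 Convergence Analysis

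The first result contains Theorem 1 of [1], together with the extension to group-dependent relaxation factors mentioned there.

**Theorem 1** *Let $A$ be SPD, and write $\|v\|_A=(v^TAv)^{1/2}$. For every ordered covering and all $\gamma_1,\dots,\gamma_m\in(0,2)$, the number $q=\max_{\|e\|_A=1}\|Me\|_A$ is less than $1$. For every $b$ and $x(0)$, the OG iterates satisfy*

$$\|x(n)-x^*\|_A\le q^{\,t}\,\|x(0)-x^*\|_A,\qquad n\ge tm,\quad t=1,2,\dots \tag{6}$$

*In particular, $x(n)\to x^*$.*

It follows that the spectral radius satisfies $\rho(M)\le q<1$. The geometric convergence asserted in Proposition 1 of [1] is thus obtained at the same time.

The second result requires neither symmetry nor definiteness.

**Theorem 2** *Consider the covering $g_1(D)$, with all $\gamma_i=1$. Suppose that $A$ and $A_1,\dots,A_m$ are nonsingular, and write $A^{-1}=[r_{ij}]$. Then $M=0$ if and only if*

$$r_{ij}=0\quad\text{whenever}\quad j-i\ge D. \tag{7}$$

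Theorem 2 of [1] assumes that all principal submatrices are nonsingular and that $r_{ij}=0$ for $j-i\ge B$, where $B\le D$. It is therefore a special case of the "if" part. Reversing the order of the indices gives the corresponding statement for backward sweeps and inverses that vanish below a lower diagonal.

## 4 Examples

In both examples $N=3$, $S_1=\{1,2\}$, $S_2=\{2,3\}$, and $\gamma_1=\gamma_2=1$.

**Example 1:** Let $A$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it, and put $R_i=I-2P_i$. The four vectors

$$e=(0,0,9)^T,\quad R_1e=(6,12,9)^T,\quad R_2e=(0,0,-9)^T,\quad R_2R_1e=(6,-4,-5)^T$$

all have squared $A$-norm $162$. Their mean is $(3,2,1)^T$, with squared $A$-norm $12$. The sweep reaches this same point along the path $(0,0,9)\mapsto(3,6,9)\mapsto(3,2,1)$.

**Example 2:** Let

$$A=\begin{bmatrix}0&1&1\\1&1&1\\0&0&1\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}-1&1&0\\1&0&-1\\0&0&1\end{bmatrix}.$$

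Since $a_{11}=0$, this matrix lies outside the class treated in [1]. Nevertheless, $A_1$ and $A_2$ are nonsingular and $r_{13}=0$, so Theorem 2 applies. Indeed, a sweep acts on the error by $(e_1,e_2,e_3)\mapsto(0,-e_3,e_3)\mapsto(0,0,0)$.

## 5 Concluding Remarks

In the averaging proof, each hypothesis of the main theorem has a visible role:

1. Symmetry and positive definiteness provide a sphere that the reflections preserve.
2. The condition $0<\gamma_i<2$ makes the weights positive.
3. The covering property ensures that every nonzero error is moved by some reflection.

Like the proof in [1], this argument is qualitative and does not compare the rates of different coverings. An exact expression for the contraction factor is given by Xu and Zikatanov [14].

For sliding groups without relaxation, the dimension count shows that the band condition of [1] characterizes termination in one sweep, among all nonsingular systems for which the method is defined.

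## A Appendix

### A.1 Proof of Theorem 1

Put $R_i=I-2P_i$. For any $e$, the vector $p=P_ie$ satisfies $p^TA(e-p)=0$ by (4). Hence $e=(e-p)+p$ and $R_ie=(e-p)-p$ have the same $A$-norm, so $R_i$ is an isometry.

Each factor of $M$ is an average of $I$ and $R_i$ with positive weights:

$$I-\gamma_iP_i=\Big(1-\frac{\gamma_i}{2}\Big)I+\frac{\gamma_i}{2}\,R_i. \tag{8}$$

Multiplying out (5) therefore writes $M$ as an average, with positive weights, of $2^m$ isometries. These include $I,R_1,\dots,R_m$.

Let $\|e\|_A=1$. The vector $Ae$ has a nonzero entry, whose index lies in some $S_i$. For this $i$ we have $P_ie\ne0$, that is, $R_ie\neq e$. Thus $Me$ is an average, with positive weights, of unit vectors that are not all equal. The ball is strictly convex,¹ so $\|Me\|_A<1$.

The unit sphere is compact, and hence $q<1$. This gives (6) for $n=tm$. By (8), further steps cannot lengthen the error, so (6) holds for all $n\ge tm$. **Q.E.D.**

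¹ If $y=\sum_kw_ky_k$, where $\|y_k\|_A=1$, $w_k>0$, and $\sum_kw_k=1$, then $1-\|y\|_A^2=\sum_kw_k\|y_k-y\|_A^2$. This is positive unless all the $y_k$ coincide.

### A.2 Proof of Theorem 2

Let $c_j$ be the $j$-th column of $A^{-1}$, so that $Ac_j$ is supported on $\{j\}$.

*Sufficiency.* Assume (7). For $1\le k\le m$, define

$$Z_k=\{z\in\mathbb{R}^N:\ z_1=\dots=z_{k-1}=0,\ \ Az\text{ vanishes on }S_k\}. \tag{9}$$

If the last $m-k$ entries of $z\in Z_k$ are zero, then $z$ is supported on $S_k$ and $A_kz[S_k]=0$, so $z=0$. Hence $\dim Z_k\le m-k$.

By (7), the $m-k$ independent columns $c_{k+D},\dots,c_N$ have their first $k$ entries equal to zero. Their images under $A$ vanish on $S_k$. They therefore lie in $Z_k$ and form a basis of it. Consequently, every vector in $Z_k$ has its first $k$ entries equal to zero, and $Z_m=\{0\}$.

By (4), step $k$ sends any error whose first $k-1$ entries are zero into $Z_k$. For $k=1$ this condition is empty. By induction, every initial error lies in $Z_k$ after step $k$. Taking $k=m$ gives $M=0$.

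*Necessity.* Let $j-i\ge D$, so that $i<m$, and start a sweep with the error $c_j$. Steps $1,\dots,i$ leave it unchanged, because their groups do not contain $j$. The remaining steps leave its $i$-th entry unchanged, because their groups do not contain $i$. Hence $(Mc_j)_i=r_{ij}$, and $M=0$ implies (7). **Q.E.D.**
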